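# Exact Distribution of Partial Correlation Network Estimators for Gaussian Data via Semismooth Newton Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Semismooth Newton methods for the ACCORD estimator of a partial correlation network need the active set of each row to stay below the sample size $n$. We determine the size of this set at the solution by computing the exact distribution of the estimator. The data are i.i.d. centered Gaussian, with any nonsingular covariance in any dimension. For least squares with any fixed convex penalty, on the event of a nonzero residual, the primal-dual solution has an explicit likelihood ratio with respect to the solution of Gordon's auxiliary problem. The ratio is at most $1.53\,(\text{test error}/\text{training error})^{1/4}$. Probability bounds therefore transfer for every event, whereas the convex Gaussian min-max theorem transfers only properties shared by all near-minimizers.

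It follows that, with high probability, the number of active coordinates in an ACCORD row is $n\{1-(\text{training error}/\text{test error})^{1/2}\}+O(\sqrt{n\log n})$. Generalized cross-validation is consistent whenever the residual is nonzero and its degrees of freedom grow faster than $\log n$. The constants are universal, and no sparsity, condition number or aspect ratio assumption is made. We also prove an exact formula for Gaussian min-max problems with smooth strongly convex terms, and a transfer inequality for nonsmooth problems with a unique solution.

## 1 Introduction

A partial correlation network joins two variables when they remain correlated after linear adjustment for all the others. Its edges are the nonzero off-diagonal entries of the precision matrix $\Theta=\Sigma^{-1}$. The graphical lasso [13] estimates $\Theta$ by penalized likelihood, at the price of inverting large matrices. The ACCORD estimator [17] avoids inversion by solving
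$$\min_{\Omega\in\mathbb R^{p\times p}}\ -\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega^T\Omega S)+\lambda\|\Omega_{-D}\|_1. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ is the data matrix, $S=X^TX/n$, and $\Omega_D,\Omega_{-D}$ are the diagonal and off-diagonal parts of $\Omega$.

Kim, Lee and Won [16] split (1) into $p$ row problems of the form
$$\min_{\omega\in\mathbb R^p}\ \tfrac12\omega^TS\omega+h(\omega), \tag{2}$$
with $h(\omega)=-\log\omega_1+\lambda\|\omega_{-1}\|_1$ for the first row. They solve each by a semismooth Newton method. The size of the active set determines the size of the Newton system. Their convergence theorem assumes strict complementarity and linear independence of the active columns of $X$. In their experiments, Newton steps become unavailable when $\lambda$ is so small that active sets outgrow $n$.

How large is the active set, then? For the lasso, known answers assume either sparsity and bounds on sparse eigenvalues [25], or $p$ proportional to $n$ and a well-conditioned covariance [5, 9, 19]. The application in [16] has $n=365$ and $p=305{,}471$, and neither set of assumptions can be taken for granted there.

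This paper answers the question for every nonsingular Gaussian distribution by finding the law of the solution of (2), for every convex $h$. There are two steps. First, the density of the solution is given by the expected determinant of the generalized Jacobian used in [16]. Second, the solution of a much simpler auxiliary problem has a density given by a determinant with the same coefficients. These coefficients contain all the second-order information about $h$, and they cancel in the ratio. A Poisson probability remains.

Section 2 states this identity. Section 3 derives the size of the active set, a data-driven risk estimate, and a simultaneous bound for debiased estimators. Section 4 treats general convex losses. All proofs are in the Appendix.

## 2 Exact distribution of the solution

In Sections 2 and 3, the rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$, and $h:\mathbb R^p\to(-\infty,\infty]$ is a nonrandom proper closed convex function. Penalized linear regression is included: take the first variable as the response and let $h$ impose $\omega_1=1$.

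### 2.1 KKT condition as a random equation

The Karush-Kuhn-Tucker (KKT) condition for (2) is $S\omega+d=0$ with $d\in\partial h(\omega)$. Pairs with $d\in\partial h(\omega)$ correspond bijectively to points $y=\omega+d\in\mathbb R^p$ through Minty's parametrization [20]:
$$\omega=\operatorname{prox}_h(y),\qquad d=y-\operatorname{prox}_h(y).$$
We call $y$ a *root* if its pair satisfies the KKT condition. On the open set $\mathcal Y=\{y:\omega^Td<0\}$, define
$$\rho=(-\omega^Td)^{1/2},\qquad \tau=(\omega^T\Sigma\omega)^{1/2},\qquad \mu=n\rho/\tau. \tag{3}$$
At a root, $\rho^2=\omega^TS\omega$ is the training error and $\tau^2$ is the test error. Thus a root lies in $\mathcal Y$ exactly when its residual $X\omega$ is nonzero.

Where $\operatorname{prox}_h$ is differentiable, its Jacobian $J$ is symmetric and $0\preceq J\preceq I$. The Newton matrix of the equation $S\omega+d=0$ is
$$N=SJ+I-J.$$
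Up to sign, $\det N$ is the determinant of the generalized Jacobian $\begin{pmatrix}S&I\\ I-J&-J\end{pmatrix}$ of [16].

We compare (2) with the *auxiliary problem*
$$\min_{\omega\in\mathbb R^p}\ \tfrac12\Big(\sqrt{\omega^T\Sigma\omega}-z^T\omega\Big)_+^2+h(\omega),\qquad z\sim N(0,\Sigma/n). \tag{4}$$
This is the problem associated with (2) by Gordon's comparison method [14, 21, 22], with the norm of an $n$-dimensional Gaussian vector replaced by $\sqrt n$. Its roots are defined in the same way, with the gradient of its loss in place of $S\omega$.

For $y\in\mathcal Y$ at which $J$ exists, put
$$a=-d/\rho,\qquad \Pi=\Sigma-\Sigma\omega\omega^T\Sigma/\tau^2,$$
$$D_y(s)=\det\{(aa^T+s\Pi/n)J+I-J\}=\sum_{k\ge0}c_k(y)s^k. \tag{5}$$
The coefficients $c_k(y)$ are nonnegative (Lemma A.2). At a root of (4), the determinant of its Newton matrix is $D_y(\mu)$.

**Proposition 2.1.** *For each of (2) and (4), the following holds almost surely. If there is a root in $\mathcal Y$, then it is the only root, $J$ exists there, and the Newton matrix is nonsingular.*

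Let $\mathcal E$ and $\mathcal E^\circ$ be the events that (2) and (4), respectively, have a root in $\mathcal Y$. Denote these roots by $\hat y$ and $y^\circ$. Any event that mentions a root includes its existence. For ACCORD, $\mathcal E$ has probability one.

### 2.2 The likelihood ratio

On $\mathcal E$, define
$$H=XJN^{-1}X^T/n,\qquad \mathrm{df}=\operatorname{tr}H,\qquad u=X\hat\omega/\|X\hat\omega\|.$$
The hat matrix $H$ is symmetric with $0\preceq H\preceq I$, and $\mathrm{df}$ is the usual degrees of freedom. We need an integer-valued version of it.

**Definition 2.2** (Active dimension). Let $\eta_1,\dots,\eta_{n-1}$ be the eigenvalues of the compression of $H$ to $u^\perp$. Given $X$, let $K$ be a sum of independent Bernoulli$(\eta_i)$ variables. Given $z$, let $K^\circ$ take the value $k$ with probability $c_k(y^\circ)\mu^k/D_{y^\circ}(\mu)$.

The conditional mean of $K$ lies in $[\mathrm{df}-1,\mathrm{df}]$. For an ACCORD row with off-diagonal active set $\mathcal A$, the variable $K$ equals $|\mathcal A|$ or $|\mathcal A|-1$ (Appendix D).

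Write $\operatorname{Poi}(j;\mu)=e^{-\mu}\mu^j/j!$, with value zero for $j<0$. Our main theorem follows.

**Theorem 2.3.** *For every Borel function $\psi\ge0$,*
$$\mathbb E\big[\psi(\hat y,K);\,\mathcal E\big]=C_n\,\mathbb E\Big[\psi(y^\circ,K^\circ)\operatorname{Poi}\big(n-1-K^\circ;\,\mu(y^\circ)\big);\,\mathcal E^\circ\Big], \tag{6}$$
*where $C_n=2^{(n+1)/2}\,\Gamma(\tfrac{n+1}2)\,e^{n/2}\,n^{-(n-1)/2}$.*

The likelihood ratio depends on $p$, $\Sigma$ and $h$ only through the active dimension and the ratio $\rho/\tau$.

**Corollary 2.4.** *We have $C_n\le2\sqrt{\pi n}$. For every Borel set $B\subset\mathcal Y$,*
$$\mathbb P(\hat y\in B)\le\mathbb E\Big[\min\Big\{2\sqrt{\pi n},\ \sqrt{2\pi/e}\,\sqrt{\tau/\rho}\Big\};\ y^\circ\in B\Big]. \tag{7}$$
*Moreover, the vector $\hat z=\Sigma\hat\omega/\tau-S\hat\omega/\rho$ satisfies, for every Borel set $B\subset\mathbb R^p$,*
$$\mathbb P(\mathcal E,\ \hat z\in B)\le2\sqrt{\pi n}\ \mathbb P(z\in B). \tag{8}$$

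*Remark 2.5.* The constant $\sqrt{2\pi/e}<1.53$ cannot be lowered below $\sqrt2$. Let $h$ be the indicator function of a nonzero point. Then $\sqrt n(\rho/\tau-1)$ is asymptotically $N(0,\frac12)$ for (2) and $N(0,1)$ for (4).

**Comparison to the convex Gaussian min-max theorem.** That theorem [21, 22] compares optimal *values*. To conclude that the solution has some property, one must show that all near-minimizers of the auxiliary problem have it. The support, the value of one coordinate, and the complementarity margin can change at little cost in the objective. They therefore need separate arguments, as in [9, 19]. Inequality (7) applies to all such properties directly and involves only the exact auxiliary solution.

The proof uses the Kac-Rice formula [2] and an expected-determinant identity of Marcus, Spielman and Srivastava [18]. For a fixed design, densities of primal-dual solutions were obtained from the KKT equation in [23, 26]. For random designs, integral geometry gives exact formulas for face counts and noiseless recovery probabilities [1, 11]. We know of no earlier likelihood ratio between (2) and (4).

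## 3 Size of the Newton system

### 3.1 Active set and overfitting

**Theorem 3.1.** *Let $t>0$, and evaluate $\rho$ and $\tau$ at $\hat y$.*

*(a) For every $h$,*
$$\mathbb P\Big(\mathcal E,\ \big|\sqrt{n-\mathrm{df}}-\sqrt{n\rho/\tau}\,\big|>2t+1\Big)\le6\sqrt n\,e^{-t^2}.$$

*(b) For the first ACCORD row with any $\lambda>0$, let $\mathcal A=\{j\ge2:\hat\omega_j\ne0\}$. Almost surely $\mathcal E$ occurs, $|\mathcal A|\le n$, and strict complementarity holds, that is, $|\hat y_j|\neq\lambda$ for all $j\ge2$. Furthermore,*
$$\mathbb P\Big(\big|\sqrt{n-|\mathcal A|}-\sqrt{n\rho/\tau}\,\big|>t+1\Big)\le2\sqrt{\pi n}\,e^{-t^2}.$$

The rank hypothesis of [16, Theorem 3.8] asks that the columns indexed by $\{1\}\cup\mathcal A$ be independent. Almost surely, this is equivalent to $|\mathcal A|<n$. Outside the exceptional event in (b), it can fail only if
$$\frac{\text{test error}}{\text{training error}}\ge\frac{n^2}{(t+1)^4}.$$
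So the Newton method is locally applicable at every solution that is not severely overfitted.

Part (a) also concerns the generalized cross-validation criterion [10], $\mathrm{GCV}=\rho^2/(1-\mathrm{df}/n)^2$. On $\mathcal E\cap\{\mathrm{df}<n\}$, outside the exceptional event,
$$\Big|\Big(\frac{\mathrm{GCV}}{\tau^2}\Big)^{1/4}-1\Big|\le\frac{2t+1}{\sqrt{n-\mathrm{df}}}. \tag{9}$$
Hence $\mathrm{GCV}/\tau^2\to1$ in probability whenever $\mathbb P(\mathcal E)\to1$ and $(n-\mathrm{df})/\log n\to\infty$ in probability.

The population loss of an ACCORD row is $-\log\hat\omega_1+\tau^2/2$. By (9), it can be estimated without the refitting that makes cross-validation impractical at this scale [17]. A union bound covers all rows and any fixed finite grid of $\lambda$.

Earlier versions of (9) treat the lasso [3, 5, 9, 19] or strongly convex penalties [6] with $p/n$ bounded; see also [4]. Dimension-free versions are known for ridge regression [24].

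### 3.2 A bound for every covariance

**Theorem 3.2.** *Suppose $\Sigma$ has unit diagonal, $0<\lambda\le1$ and $0<\delta<1$. Put $L=\log(8\sqrt n\,p^2/\delta)$. With probability at least $1-\delta$, the active sets of all rows of (1) satisfy*
$$|\mathcal A_i|\le\frac{12\sqrt{nL}}{\lambda\max\{\lambda,\ \Theta_{ii}^{-1/4}\}},\qquad i=1,\dots,p.$$

In particular, if $\lambda^2>12\sqrt{L/n}$, both hypotheses of [16, Theorem 3.8] hold for all rows with probability at least $1-\delta$. The true network may be dense and arbitrarily ill-conditioned. If the $\Theta_{ii}$ are bounded, a sufficiently large multiple of $\sqrt{L/n}$ suffices for $\lambda$.

### 3.3 Debiasing without sparsity

Regress the first variable on the others, with $\omega=(1,-\beta)$ and any proper closed convex penalty on $\beta$. Let $V$ be the covariance of the regressors, $\beta^*$ the population coefficient, and $r=X_1-X_{-1}\hat\beta$ the residual. The debiased estimator with known $V$ is
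$$\tilde\beta=\hat\beta+\frac{V^{-1}X_{-1}^Tr}{n-\mathrm{df}}.$$

**Corollary 3.3.** *Let $0<\delta<1$ and $L=\log(6\sqrt n\,p/\delta)$. Outside an event of probability at most $\delta$, if $\mathcal E$ occurs and $n-\mathrm{df}\ge9L$, then*
$$|\tilde\beta_j-\beta_j^*|\le15\,\tau\sqrt{\frac{(V^{-1})_{jj}\,L}{n-\mathrm{df}}}\qquad\text{for all }j.$$

Previous analyses give asymptotic normality under sparsity [7, 15]. In the proportional regime they treat a fixed direction [8] or an average over coordinates [9]. Corollary 3.3 does not assert normality, but it controls all coordinates at once for every signal, convex penalty and dimension.

## 4 Beyond the quadratic loss

After whitening the design and dualizing a convex loss, one obtains
$$\min_{\theta\in\mathbb R^p}\max_{u\in\mathbb R^n}\ u^TG\theta+h(\theta)-f(u), \tag{10}$$
where $G$ has i.i.d. $N(0,1)$ entries and $h,f$ are nonrandom proper closed convex functions. A *solution* is a quadruple $(\theta,u,v,w)$ with
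$$v=-G^Tu\in\partial h(\theta),\qquad w=G\theta\in\partial f(u).$$

Gordon's auxiliary function replaces $u^TG\theta$ by $\|\theta\|g^Tu-\|u\|z^T\theta$, where now $g\sim N(0,I_n)$ and $z\sim N(0,I_p)$ are independent. For $\theta,u\ne0$, write
$$\bar\theta=\theta/\|\theta\|,\qquad \bar u=u/\|u\|,\qquad \alpha=g^T\bar u,\qquad \beta=z^T\bar\theta.$$
An *auxiliary solution* is a quadruple with $\theta,u\neq0$, $\alpha,\beta\ge0$, and
$$v=-\|u\|(\alpha\bar\theta-z)\in\partial h(\theta),\qquad w=\|\theta\|(g-\beta\bar u)\in\partial f(u).$$

Suppose first that $h$ and $f$ are finite, $C^2$ and strongly convex. The auxiliary function is strictly convex-concave on the product of half-spaces $\{\beta>0\}\times\{\alpha>0\}$. It therefore has at most one critical point $(\theta^\circ,u^\circ)$ there. At this point set $G_0=g\bar\theta^T-\bar uz^T$ and
$$\Delta(s,t)=\det\begin{pmatrix}\nabla^2h+s\alpha\frac{\|u\|}{\|\theta\|}(I-\bar\theta\bar\theta^T)&G_0^T\\-G_0&\nabla^2f+t\beta\frac{\|\theta\|}{\|u\|}(I-\bar u\bar u^T)\end{pmatrix}.$$
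This polynomial has nonnegative coefficients (Appendix E). Given $(g,z)$, let $(K_1,K_2)$ have probability generating function $\Delta(s,t)/\Delta(1,1)$.

**Theorem 4.1.** *(a) Let $h,f$ be finite, $C^2$ and strongly convex, and let $(\hat\theta,\hat u)$ solve (10). For every Borel set $B\subset\{\theta\ne0,\ u\ne0\}$,*
$$\mathbb P\big((\hat\theta,\hat u)\in B\big)=\sqrt{2\pi}\ \mathbb E\big[\alpha+\beta;\ K_1=K_2,\ (\theta^\circ,u^\circ)\in B\big].$$

*(b) Let $h,f$ be arbitrary proper closed convex functions. Let $B$ be a compact set of quadruples on which $\theta,u\ne0$ and $|u^Tw|\le M\|u\|\|\theta\|$. Then*
$$\mathbb P\big(\text{(10) has a unique solution, and it is in }B\big)\le\sqrt{2\pi\big(M^2+4\min\{n,p\}\big)}\ \ \mathbb P\big(B\text{ contains an auxiliary solution}\big).$$

Thus the law of the original solution is obtained from the auxiliary law by matching the primal and dual active dimensions and weighting by $\alpha+\beta$.

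## 5 Conclusion

The determinant of the semismooth Newton matrix determines the distribution of the estimator that the method computes. For Gaussian data this gives an exact comparison with Gordon's auxiliary problem, and ties the size of the active set to the amount of overfitting. The proofs use Gaussianity in an essential way. They concern the solution at a fixed penalty and do not bound the active sets of intermediate iterates.

## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[2] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] M. Bayati, M. Erdogdu, A. Montanari. Estimating LASSO risk and noise level. *NeurIPS*, 2013.

[4] P. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Inf. Inference*, 2023.

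[5] P. Bellec. The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime. arXiv:2501.02601.

[6] P. Bellec, Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. *COLT*, 2022.

[7] P. Bellec, C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.

[8] P. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.

[9] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.

[10] P. Craven, G. Wahba. Smoothing noisy data with spline functions. *Numer. Math.*, 1979.

[11] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

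[12] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[13] J. Friedman, T. Hastie, R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 2008.

[14] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[15] A. Javanmard, A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 2018.

[16] D. Kim, S. Lee, J.-H. Won. Partial correlation network estimation by semismooth Newton methods. *NeurIPS*, 2025.

[17] S. Lee, J. Bang, Y. Kim, H. Choi, S.-Y. Oh, J.-H. Won. Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

[18] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.

[19] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.

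[20] R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 1998.

[21] M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

[22] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[23] X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi, J. Taylor. Selective sampling after solving a convex problem. arXiv:1609.05609.

[24] A. Wei, W. Hu, J. Steinhardt. More than a toy: random matrix models predict how real-world neural representations generalize. *ICML*, 2022.

[25] C.-H. Zhang, J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.*, 2008.

[26] Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.*, 2014.

# Appendix

## A Two lemmas

The first lemma is a Kac-Rice formula that allows Lipschitz dependence on the unknown.

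**Lemma A.1.** *Let $\Xi\in\mathbb R^m$ have a continuous density $f_\Xi$. Let $U\subset\mathbb R^q$ be open and $b:U\to\mathbb R^r$ locally Lipschitz. Let $\Psi$ be a $C^1$ map from an open set $O\subset\mathbb R^r\times\mathbb R^m$ to $\mathbb R^q$ whose derivative in the second argument has rank $q$. Call $y$ a root if $(b(y),\Xi)\in O$ and $\Psi(b(y),\Xi)=0$. Where $b$ is differentiable, let $N(y,e)$ be the derivative of $y\mapsto\Psi(b(y),e)$.*

*With $B_\varepsilon$ the $\varepsilon$-ball of $\mathbb R^q$, the vague limit*
$$\nu_y(de)=\lim_{\varepsilon\downarrow0}\frac{\mathbb P\big(\Xi\in de,\ \Psi(b(y),\Xi)\in B_\varepsilon\big)}{\operatorname{vol}B_\varepsilon}$$
*exists on $\{e:(b(y),e)\in O\}$. For Borel $\psi\ge0$,*
$$\mathbb E\sum_{\text{roots }y}\psi(y,\Xi)=\int_U\int\psi(y,e)\,|\det N(y,e)|\,\nu_y(de)\,dy. \tag{11}$$
*Almost surely the roots are countable, and at each of them $b$ is differentiable and $N$ is nonsingular.*

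*Proof.* By the implicit function theorem, countably many boxes cover the zero set of $\Psi$, and in each box this set is a $C^1$ graph $e'=\Lambda(b,e'')$. Here $e=(e',e'')$ and $e'$ consists of $q$ coordinates. Shrink the boxes so that $\Lambda$ extends, with $\partial_{e'}\Psi$ invertible, to their compact closures. The change of variables $e'\mapsto\Psi$ shows that in each box $\nu_y$ is the measure
$$f_\Xi(e)\,|\det\partial_{e'}\Psi|^{-1}\,de''$$
on the graph.

By a Borel partition, it suffices to prove (11) when $\psi(y,e)$ vanishes unless $(b(y),e)$ lies in one box. For fixed $e''$, the map $y\mapsto\Lambda(b(y),e'')$ is locally Lipschitz. Wherever $b$ is differentiable, its absolute Jacobian determinant is $|\det N|/|\det\partial_{e'}\Psi|$.

The area formula [12, §3.3] states that
$$\int\sum_{y\in T^{-1}(e')}F(y)\,de'=\int F\,|\det DT|\,dy$$
for locally Lipschitz $T$ and Borel $F\ge0$. Apply it with $F=\psi f_\Xi$ and integrate over $e''$. This gives (11).

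For one box and $y$ in a compact set, the right side of (11) is finite when $\psi=1$. Hence the roots are almost surely countable. Finally, let $\psi$ indicate that $b$ is not differentiable or $N$ is singular. By Rademacher's theorem, the right side vanishes. □

Write $(m)_k=m(m-1)\cdots(m-k+1)$.

**Lemma A.2.** *Let $A,\Pi\succeq0$ and $0\preceq J\preceq I$. Write $\det\{(A+s\Pi)J+I-J\}=\sum_kc_ks^k$. Then every $c_k\ge0$. If $W=\sum_{i=1}^mx_ix_i^T$ with independent $x_i\sim N(0,\Pi)$, then*
$$\mathbb E\det\{(A+sW)J+I-J\}=\sum_k(m)_k\,c_ks^k.$$

*Proof.* Sylvester's identity gives $\det(MJ+I-J)=\det(J^{1/2}MJ^{1/2}+I-J)$ for any $M$. So the polynomial has the form $\det(P+sQ)$ with $P,Q\succeq0$. Its coefficients are nonnegative when $P\succ0$, by simultaneous diagonalization, and in general by continuity.

The expectation is computed as in [18]. For any square matrix $C$,
$$\det(C+sx_1x_1^TJ)=\det C+s\,x_1^TJ\operatorname{adj}(C)x_1.$$
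Its mean is $(1+s\partial_t)\det(C+t\Pi J)|_{t=0}$. Apply this to $x_1,\dots,x_m$ in turn to obtain $(1+s\partial_t)^m\sum_kc_kt^k|_{t=0}$, which is the claim. □

## B Proofs of Proposition 2.1 and Theorem 2.3

Let $\ell$ denote the loss in either (2) or (4). It is convex, differentiable and positively homogeneous of degree two. At a root, $2\ell(\omega)=\omega^T\nabla\ell(\omega)=-\omega^Td$. So the roots in $\mathcal Y$ are those with $\ell(\omega)>0$.

### B.1 Gradient and Hessian at a fixed point

Fix $\omega\ne0$, which determines $\tau$ and $\Pi$. The range of $\Pi$ is $\omega^\perp$.

*Problem (2).* Gaussian regression gives
$$X=(X\omega)(\Sigma\omega)^T/\tau^2+\tilde X,$$
where $\tilde X$ has i.i.d. $N(0,\Pi)$ rows and is independent of $X\omega$. Write $X\omega=\sqrt n\,\rho u$ with $\|u\|=1$. Put
$$\xi=\tilde X^Tu/\sqrt n,\qquad R=(I-uu^T)\tilde X,\qquad a=\rho\Sigma\omega/\tau^2+\xi.$$
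Then $\rho$, $\xi$ and $(u,R)$ are independent, with $\sqrt n\rho/\tau\sim\chi_n$ and $\xi\sim N(0,\Pi/n)$. The matrix $W=R^TR$ is Wishart with $n-1$ degrees of freedom and scale $\Pi$. Since $X=\sqrt n\,ua^T+R$, $u^TR=0$ and $R\omega=0$,
$$\nabla\ell(\omega)=\rho a,\qquad\nabla^2\ell(\omega)=S=aa^T+W/n. \tag{12}$$

*Problem (4).* Put $\rho=\tau-z^T\omega$ and $\xi=-z+\Sigma\omega\,(z^T\omega)/\tau^2$. These are independent, with $\sqrt n\rho/\tau\sim N(\sqrt n,1)$ and $\xi\sim N(0,\Pi/n)$. Set $a=\Sigma\omega/\tau-z$, which again equals $\rho\Sigma\omega/\tau^2+\xi$. On $\{\rho>0\}$,
$$\nabla\ell(\omega)=\rho a,\qquad\nabla^2\ell(\omega)=aa^T+(\rho/\tau)\Pi=aa^T+\mu\Pi/n. \tag{13}$$

In both problems the gradient is the image of $(\rho,\xi)$ under the same map,
$$(\rho,\xi)\mapsto\rho(\rho\Sigma\omega/\tau^2+\xi).$$
This is a diffeomorphism from $(0,\infty)\times\omega^\perp$ onto $\{v:v^T\omega>0\}$. When the gradient equals $-d$, we get $\rho=(-\omega^Td)^{1/2}$ and $a=-d/\rho$, in agreement with (3) and (5).

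For $y\in\mathcal Y$, let $q(y)$ be the density at $-d$ of the auxiliary gradient at $\omega$. Only the law of $\rho$ differs between the problems. The corresponding density for (2) is therefore
$$q(y)\,\frac{\chi_n(x)}{\varphi(x-\sqrt n)},\qquad x=\frac{\sqrt n\rho}{\tau}=\frac{\mu}{\sqrt n}, \tag{14}$$
where $\chi_n(\cdot)$ and $\varphi$ are the chi and standard normal densities.

### B.2 Proof of Proposition 2.1

Apply Lemma A.1 with $U=\mathcal Y$, $b(y)=(\omega,d)$, $\Psi=\nabla\ell(\omega)+d$ and $O=\{\ell(\omega)>0\}$. The random vector $\Xi$ is $X$ or $z$. The rank condition holds because $(\rho,\xi)$ can be varied freely in B.1, with $(u,R)$ fixed in the case of (2). The lemma gives differentiability, nonsingularity and countability.

For uniqueness, let $\omega,\omega'$ both minimize $\ell+h$. The quantities
$$\ell(\omega')-\ell(\omega)-\nabla\ell(\omega)^T(\omega'-\omega),\qquad h(\omega')-h(\omega)+\nabla\ell(\omega)^T(\omega'-\omega)$$
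are nonnegative and sum to zero. The vanishing of the first implies $\nabla\ell(\omega')=\nabla\ell(\omega)$. Hence the roots $y=\omega-\nabla\ell(\omega)$ form a convex set. Since $\mathcal Y$ is open, a root in $\mathcal Y$ and any second root would produce uncountably many roots in $\mathcal Y$. □

### B.3 Proof of Theorem 2.3

The identity
$$JN^{-1}=J^{1/2}(J^{1/2}SJ^{1/2}+I-J)^{-1}J^{1/2}$$
shows that $H$ is symmetric and $0\preceq H\preceq I$. Let $P=I-uu^T$, so that $W=X^TPX$. By (12) and Sylvester's identity,
$$\frac{\det\{(aa^T+sW/n)J+I-J\}}{\det N}=\det\{I+(s-1)PHP\}=\prod_{i=1}^{n-1}(1-\eta_i+s\eta_i).$$
Thus $\mathbb P(K=k\mid X)\det N$ is the coefficient of $s^k$ in the numerator. When $\det N=0$, that coefficient is also zero, because all coefficients are nonnegative and sum to $\det N$.

By B.1, $X$ is a continuous function of the gradient and of the independent pair $(u,R)$. So $\nu_y$ is the density (14) times the law of $\sqrt n\,ua^T+R$ with $a=-d/\rho$ fixed. Under this law $W$ is still Wishart. Apply (11) with the weight $\mathbb P(K=k\mid X)$, and then Lemma A.2 with scale $\Pi/n$:
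$$\mathbb P(\hat y\in dy,\ K=k)=q(y)\,\frac{\chi_n(x)}{\varphi(x-\sqrt n)}\,(n-1)_k\,c_k(y)\,dy.$$
For (4), equation (13) shows that the determinant in (11) is $D_y(\mu)$. Therefore
$$\mathbb P(y^\circ\in dy,\ K^\circ=k)=q(y)\,\mu^k\,c_k(y)\,dy.$$

The first density vanishes for $k\ge n$. For $k\le n-1$, insert $\chi_n(x)=x^{n-1}e^{-x^2/2}/\{2^{n/2-1}\Gamma(n/2)\}$ and $x=\mu/\sqrt n$. The first density is then the second multiplied by
$$\frac{\sqrt{2\pi}\,e^{n/2}\,\Gamma(n)}{2^{n/2-1}\,\Gamma(n/2)\,n^{(n-1)/2}}\cdot\frac{e^{-\mu}\mu^{n-1-k}}{(n-1-k)!}.$$
The duplication formula $\Gamma(n)=2^{n-1}\Gamma(\frac n2)\Gamma(\frac{n+1}2)/\sqrt\pi$ identifies the first factor as $C_n$. □

## C Proof of Corollary 2.4

For real $j\ge0$, let $\gamma(j)=(j+\frac12)^{j+1/2}e^{-j-1/2}/\Gamma(j+1)$. Concavity of the logarithm gives
$$\log\frac{\gamma(j+1)}{\gamma(j)}=\int_{j+1/2}^{j+3/2}\log t\,dt-\log(j+1)\le0.$$
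By Stirling's formula, $\gamma(j)\to(2\pi)^{-1/2}$, so $\gamma(j)\ge(2\pi)^{-1/2}$. Consequently
$$C_n=\sqrt{2n}\,\big/\,\gamma(\tfrac{n-1}2)\le2\sqrt{\pi n}.$$

For an integer $j\ge0$, the function $\sqrt\mu\operatorname{Poi}(j;\mu)$ is maximized at $\mu=j+\frac12$. Its maximum is $\gamma(j)\le\gamma(0)=(2e)^{-1/2}$. Thus $\operatorname{Poi}(j;\mu)\le\min\{1,(2e\mu)^{-1/2}\}$, and (7) follows from (6).

The function $y\mapsto\Sigma\omega/\tau+d/\rho$ equals $\hat z$ at $\hat y$. By (13), it equals $z$ at $y^\circ$. Hence (7) implies (8). □

## D Proofs of the results in Section 3

### D.1 Proof of Theorem 3.1

Let $T$ be a Poisson variable or a sum of independent Bernoulli variables, with mean $m>0$. Then $\mathbb Ee^{sT}\le\exp\{m(e^s-1)\}$ for all real $s$. Chernoff's bound for the upper or lower tail at level $b\ge0$ is
$$\exp\{-b\log(b/m)+b-m\}\le\exp\{-(\sqrt b-\sqrt m)^2\},$$
where we used $\log(b/m)\ge2(1-\sqrt{m/b})$. In particular, $\operatorname{Poi}(j;\mu)\le e^{-(\sqrt j-\sqrt\mu)^2}$. Theorem 2.3 gives
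$$\mathbb P\big(\mathcal E,\ |\sqrt{n-1-K}-\sqrt\mu|>t\big)\le2\sqrt{\pi n}\,e^{-t^2}. \tag{15}$$

(a) Given $X$, the variable $n-1-K$ is a sum of independent Bernoulli variables with mean $m=n-\mathrm{df}-(1-u^THu)$. So $|\sqrt{n-1-K}-\sqrt m|\le t$ except with probability $2e^{-t^2}$. Also $|\sqrt m-\sqrt{n-\mathrm{df}}|\le1$. Combine these bounds with (15), using $2\sqrt{\pi n}+2\le6\sqrt n$.

(b) Almost surely $X_1\ne0$. The ACCORD objective is then coercive, so a minimizer exists. Since $d_1=-1/\hat\omega_1\neq0$, its residual is nonzero and $\mathcal E$ occurs. By B.3, $\hat y$ has a density, which gives strict complementarity.

Now $J$ is diagonal, with $0<J_{11}<1$, with $J_{jj}=1$ for $j\in\mathcal A$, and with zeros elsewhere. For $v$ supported on $\mathcal A$ we have $Nv=Sv$. Since $N$ is nonsingular, $X_{\mathcal A}$ has full column rank, and so $|\mathcal A|\le n$. The same relation gives $HXv=Xv$. Hence the compression of $H$ to $u^\perp$ has at least $|\mathcal A|-1$ eigenvalues equal to one.

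The range of $H$ lies in that of $X_{\{1\}\cup\mathcal A}$, which contains $u$. So the compression has rank at most $|\mathcal A|$. Therefore $|\mathcal A|-1\le K\le|\mathcal A|$, and (15) gives the claim. □

### D.2 Proof of Theorem 3.2

Consider the first row and write $\omega=\hat\omega$. Put $\varepsilon=\sqrt{2L/n}$ and $\kappa=\lambda\max\{\lambda,\Theta_{11}^{-1/4}\}\le1$. If $\varepsilon>1$ or $\mathcal A=\emptyset$, the claimed bound is trivial, so assume neither.

By (8) and Theorem 3.1(b), except with probability $2\sqrt{\pi n}\,(p+1)e^{-L}\le\delta/p$,
$$\|\hat z\|_\infty\le\varepsilon,\qquad\sqrt{n-|\mathcal A|}\ge\sqrt\mu-2\sqrt L.$$
The second inequality, applied with $\min\{\mu,n\}$ in place of $\mu$, implies
$$|\mathcal A|\le n(1-\rho/\tau)_++4\sqrt{nL}. \tag{16}$$
It remains to bound $1-\rho/\tau$ when $\rho<\tau$.

The KKT condition gives $\rho^2+\lambda\|\omega_{-1}\|_1=1$. The triangle inequality for the norm induced by $\Sigma$ gives $\omega_1\le\tau+\|\omega_{-1}\|_1$. Thus $\|\omega\|_1\le\tau+2/\lambda$.

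Next, $-d/\rho=\Sigma\omega/\tau-\hat z$ and $\|\Sigma\omega\|_\infty\le\tau$. Hence $\|d\|_\infty\le2\rho\le2\tau$. An active coordinate gives $\lambda\le2\tau$, and the first coordinate gives $1/\omega_1\le2\tau$. Since $\tau\ge\omega_1\Theta_{11}^{-1/2}$, we obtain $2\tau^2\ge\Theta_{11}^{-1/2}$. Altogether $\lambda\tau\ge\kappa/2$, so
$$1-\frac\rho\tau=\frac{\hat z^T\omega}\tau\le\varepsilon\Big(1+\frac2{\lambda\tau}\Big)\le\frac{5\varepsilon}\kappa.$$
Substitute this into (16) and use $5\sqrt2+4<12$. A union bound over the rows finishes the proof. □

### D.3 Proof of Corollary 3.3

We have $\hat z_{-1}=V(\beta^*-\hat\beta)/\tau-X_{-1}^Tr/(n\rho)$. Set $e=-\tau V^{-1}\hat z_{-1}$ and $\kappa=\mu/(n-\mathrm{df})$. Then
$$\tilde\beta-\beta^*=\kappa e+(1-\kappa)(\hat\beta-\beta^*).$$
By (8) and Theorem 3.1(a), except with probability $6\sqrt n\,pe^{-L}=\delta$,
$$|e_j|\le\tau\sqrt{2L(V^{-1})_{jj}/n}\quad\text{for all }j,\qquad|\sqrt\kappa-1|\le3\sqrt{L/(n-\mathrm{df})}\le1.$$
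Hence $\kappa\le4$ and $|\kappa-1|\le9\sqrt{L/(n-\mathrm{df})}$.

Since $(\hat\beta-\beta^*)^TV(\hat\beta-\beta^*)\le\tau^2$, the Cauchy-Schwarz inequality gives $|\hat\beta_j-\beta_j^*|\le\tau\sqrt{(V^{-1})_{jj}}$. The claim follows from $4\sqrt2+9<15$. □

## E Proof of Theorem 4.1

### E.1 The smooth case

*The common support.* Let $\mathcal L$ be the objective of (10) or the auxiliary function. Its random part is positively homogeneous of degree one in each of $\theta$ and $u$. Therefore
$$(\theta,-u)^T\nabla\mathcal L=c(\theta,u),\qquad c(\theta,u):=\theta^T\nabla h(\theta)+u^T\nabla f(u). \tag{17}$$
All critical points with $\theta,u\ne0$ lie in the nonrandom set $Z=\{c=0,\ \theta\ne0,\ u\ne0\}$. On $Z$,
$$(\theta,u)^T\nabla c=\theta^T\nabla^2h\,\theta+u^T\nabla^2f\,u>0,$$
so $Z$ is a $C^1$ hypersurface. On it, $\nabla\mathcal L$ takes values in $(\theta,-u)^\perp$.

Apply Lemma A.1 in charts of $Z$. Take $b=(\theta,u,\nabla h,\nabla f)$, and let $\Psi$ be the coordinates of $\nabla\mathcal L$ in a local orthonormal frame of $(\theta,-u)^\perp$. For the auxiliary function, restrict $O$ to $\alpha,\beta>0$.

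At a critical point, differentiating (17) gives $\nabla^2\mathcal L\,(\theta,-u)=\nabla c$. So $\nabla^2\mathcal L$ maps the tangent space $(\nabla c)^\perp$ into $(\theta,-u)^\perp$. This restriction has absolute determinant
$$|\det\nabla^2\mathcal L|\cdot\|(\theta,u)\|/\|\nabla c\|.$$
The last factor is the same for both problems.

*The gradient at a fixed point.* In both problems, the gradient of the random part is
$$\big(\|u\|(x\bar\theta+\xi),\ \|\theta\|(x\bar u+\eta)\big).$$
Here $\xi$ and $\eta$ are independent standard Gaussian vectors in $\bar\theta^\perp$ and $\bar u^\perp$, independent of $x$. This also verifies the rank condition of Lemma A.1.

For (10), $x=\bar u^TG\bar\theta\sim N(0,1)$ and $G=G_0+\tilde G$, where
$$G_0=x\bar u\bar\theta^T+\eta\bar\theta^T+\bar u\xi^T$$
and $\tilde G$ is an independent standard Gaussian map from $\bar\theta^\perp$ to $\bar u^\perp$.

For the auxiliary function, $x=\alpha-\beta$, where $\alpha,\beta$ are independent standard normals, independent of $(\xi,\eta)$. Its mixed Hessian $g\bar\theta^T-\bar uz^T$ equals the same $G_0$.

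At a critical point, $x$, $\xi$, $\eta$ and $G_0$ are determined by $(\theta,u)$. In particular, $x=u^T\nabla f(u)/(\|u\|\|\theta\|)$.

*The determinants.* Use orthonormal bases that begin with $\bar\theta$ and $\bar u$, and let
$$M_0=\begin{pmatrix}\nabla^2h&G_0^T\\-G_0&\nabla^2f\end{pmatrix},\qquad\tilde M=\begin{pmatrix}0&\tilde G^T\\-\tilde G&0\end{pmatrix}.$$
Let $c_{kl}$ be the sum of the principal minors of $M_0$ obtained by deleting $k$ coordinates of $\bar\theta^\perp$ and $l$ coordinates of $\bar u^\perp$. The symmetric part of $M_0$ is positive definite, so $c_{kl}\ge0$. Expanding along the diagonal gives
$$\Delta(s,t)=\sum_{k,l}c_{kl}\Big(s\alpha\frac{\|u\|}{\|\theta\|}\Big)^k\Big(t\beta\frac{\|\theta\|}{\|u\|}\Big)^l.$$
The absolute Hessian determinant of the auxiliary function is $\Delta(1,1)$.

For (10) it is $\det(M_0+\tilde M)>0$. Expand this into products of a minor of $\tilde M$ and the complementary minor of $M_0$. A minor of $\tilde M$ is either zero or, up to sign, a product of two minors of $\tilde G$. Distinct minors of $\tilde G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. So only principal minors of $\tilde M$ with equally many indices of each kind contribute to the mean. Each of these is the square of a minor of $\tilde G$. Hence
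$$\mathbb E\det(M_0+\tilde M)=\sum_kk!\,c_{kk}.$$

*The comparison.* By (11), there is a common measure $\sigma$ on $Z$ such that
$$\mathbb P\big((\hat\theta,\hat u)\in B\big)=\int_B\varphi(x)\sum_kk!\,c_{kk}\,d\sigma. \tag{18}$$
On $\{K_1=K_2=k\}$, the triple $(\theta^\circ,u^\circ,\alpha)$ has law
$$\varphi(\alpha)\varphi(\beta)(\alpha\beta)^kc_{kk}\,d\alpha\,d\sigma,\qquad\beta=\alpha-x,\quad\alpha>\max\{0,x\}.$$
Substitute $T=\alpha\beta$. Then $\alpha^2+\beta^2=x^2+2T$ and $dT=(\alpha+\beta)\,d\alpha$, with $\alpha+\beta=\sqrt{x^2+4T}$. The last law becomes
$$\frac{\varphi(x)}{\sqrt{2\pi}}\cdot\frac{T^ke^{-T}}{\sqrt{x^2+4T}}\,c_{kk}\,dT\,d\sigma,\qquad T>0. \tag{19}$$
Multiply (19) by $\sqrt{2\pi}(\alpha+\beta)$, integrate over $T$, and sum over $k$. The result is (18), which proves (a).

For $T\sim\operatorname{Gamma}(k+1)$, Jensen's inequality gives $\mathbb E(x^2+4T)^{-1/2}\ge\{x^2+4(k+1)\}^{-1/2}$. Only $k+1\le\min\{n,p\}$ occurs. Comparing (18) with (19), we obtain
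$$\mathbb P\big((\hat\theta,\hat u)\in B\big)\le\mathbb E\Big[\sqrt{2\pi(x^2+4\min\{n,p\})};\ (\theta^\circ,u^\circ)\in B\Big]. \tag{20}$$

### E.2 The nonsmooth case

Choose finite, smooth, strongly convex functions $h_j,f_j$ that epi-converge to $h,f$. For example, mollify the Moreau envelopes sufficiently finely and add $\|\cdot\|^2/j$. Attouch's theorem [20, Theorem 12.35] states that epi-convergence of proper closed convex functions implies graphical convergence of their subdifferentials. So, for fixed $G$, the maps
$$F_j(\theta,u)=\big(\nabla h_j(\theta)+G^Tu,\ \nabla f_j(u)-G\theta\big)$$
converge graphically to the KKT operator $F$ of (10). Each $F_j$ is continuous and strongly monotone, hence a homeomorphism.

Suppose $F$ has a unique zero $\zeta$. We claim that $F_j^{-1}(0)\to\zeta$. Graphical convergence gives $e_j\to0$ with $F_j^{-1}(e_j)\to\zeta$. If the claim fails, then along a subsequence the paths $s\mapsto F_j^{-1}(se_j)$, $0\le s\le1$, cross a fixed sphere centered at $\zeta$. A limit of the crossing points is another zero of $F$, which is a contradiction. The solution quadruples therefore converge.

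Let $B_\varepsilon$ be the closed $\varepsilon$-neighborhood of $B$, with $\varepsilon$ small enough that $\theta,u\ne0$ on it. Put $M_\varepsilon=\max_{B_\varepsilon}|u^Tw|/(\|u\|\|\theta\|)$. By Fatou's lemma and (20), the left side of (b) is at most
$$\sqrt{2\pi(M_\varepsilon^2+4\min\{n,p\})}\ \limsup_j\mathbb P\big(B_\varepsilon\text{ contains an auxiliary solution for }h_j,f_j\big).$$
If the last event occurs for infinitely many $j$, then compactness and graphical convergence give an auxiliary solution for $h,f$ in $B_\varepsilon$. The limit superior is thus at most the probability that $B_\varepsilon$ contains an auxiliary solution for $h,f$.

As $\varepsilon\downarrow0$, these events decrease to the event that $B$ contains one, and $\limsup M_\varepsilon\le M$. This proves (b). □
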